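\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\dTV}{d_{TV}}
\DeclareMathOperator{\Var}{Var}

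\begin{document}
\title[Universality of whole networks]{Universality of Whole Neural Networks in Total Variation:\\ An adaptive Lindeberg principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a deep network of width $n$ with general weights can be told apart from a Gaussian one by an observer who sees every neuron, every back-propagated signal and every weight update. If the weights have zero third moment and matrix--vector products carry a small Gaussian error, no test succeeds within $o(n^{1/3})$ forward and backward passes, whatever the activation, the data and the learning rates. The exponent $1/3$ is optimal. For symmetric weights with a bounded density and exponential tails we prove a version in exact arithmetic, and we show that at initialization the threshold for orthogonal inputs is $\sqrt n$. The main tool is a Lindeberg principle in relative entropy for adaptively chosen linear measurements.
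\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The weights of a neural network are drawn at random before training begins, often from a uniform or a truncated law. Much of the theory is instead written for Gaussian weights, since a Gaussian matrix stays Gaussian when one conditions on its products with given vectors. Universality theorems connect the two settings. Ideally, such a theorem would say that anything the Gaussian network is likely to do, the other network is likely to do as well.

At initialization, the Gaussian process limit goes back to Neal \cite{Neal}, and Hanin \cite{Hanin} established it for deep networks with general weights. Rates for finitely many inputs were obtained by Balasubramanian and Ross \cite{BR} and by Celli \cite{Celli}. Our starting point is the work of Giovagnini, Kotitsas and Romito \cite{GKR}, who compare a network directly with its Gaussian counterpart by Lindeberg exchanges. Using the smoothing provided by Gaussian biases, they bound the total variation distance between the outputs at one input. In a hidden layer they consider only a fixed number of neurons, noting that general observables of the layer cannot be controlled uniformly in its width \cite[Remark 4.3]{GKR}.

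During training each matrix is used many times, on vectors that depend on it. Golikov and Yang \cite{GY} proved universality of averages over neurons for a fixed number of steps and smooth nonlinearities. There are parallel results for message passing \cite{BLM,CL}. Han \cite{Han} treats individual coordinates of smooth iterations for polylogarithmically many steps, and Jones and Pesenti \cite{JP} reach polynomially many steps for a linear iteration. For dynamics driven by noise, Dembo, Lubetzky and Zeitouni \cite{DLZ} combine Girsanov's formula with Lindeberg's method to compare path laws on the scale $e^{o(n)}$ over bounded times; see also \cite{Touboul}.

In this paper we compare the laws of \emph{everything the network computes}, in total variation, and we find how many passes through the network are needed to separate them. Suppose that the weights first differ from a Gaussian in their fourth moment.
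\begin{itemize}
\item At any fixed precision the threshold is $n^{1/3}$. Below it, the whole history of training is universal. Above it, suitable queries reveal the law of the weights.
\item In exact arithmetic the same holds up to a logarithm, for weights with a density, provided that the vectors met by the Gaussian network span delocalized subspaces.
\item At initialization, in exact arithmetic and on orthogonal inputs, the threshold is $\sqrt n$.
\end{itemize}

Unlike the results on training recalled above, ours require no regularity of the activation and no stability of the dynamics. To our knowledge they are the first in total variation for all neurons at once, and the first for polynomially many steps of general nonlinear training. In exchange we need either noise or delocalization, and a simple example shows that one cannot drop both. We verify delocalization at initialization, but not along long training runs in exact arithmetic.

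For measurements fixed in advance, our main inequality belongs with the entropic central limit theorems of \cite{ABBN,BCG,BG}. What is new is that each measurement may depend on all the previous outcomes.
\bigskip

\textbf{Section \ref{sec:setup}} contains the model and the statements, and \textbf{Section \ref{sec:idea}} explains the method. The adaptive Lindeberg principle and its consequences are proved in \textbf{Section \ref{sec:lind}}. The two theorems in exact arithmetic are proved in \textbf{Section \ref{sec:exact}}.

\section{The setup and main results}\label{sec:setup}

\begin{definition}\label{def:net}
Let $L,n\ge2$ and let $\sigma:\R\to\R$ be measurable. A \textbf{network} with $L$ hidden layers of width $n$ and input $x\in\R^{n_0}$ is given by
\[
z^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad z^{(\ell)}(x)=W^{(\ell)}\sigma(z^{(\ell-1)}(x))+b^{(\ell)},\quad 2\le\ell\le L+1.
\]
The \textbf{hidden matrices} are $W^{(2)},\dots,W^{(L)}\in\R^{n\times n}$. Their $N=(L-1)n^2$ entries are $\sqrt{C_W/n}\,w_e$, where $C_W>0$ and the $w_e$ are independent with law $\mu$.
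\end{definition}

We write $\gamma$ for the standard Gaussian law and $w$ for a variable with law $\mu$.

\begin{assumption}\label{ass:k}
For an integer $k\ge3$, the first $k-1$ moments of $\mu$ and $\gamma$ agree, and $\E w^{2k}<\infty$.
\end{assumption}

Given enough moments, a centered law of variance one satisfies this with $k=3$, and with $k=4$ if it is symmetric.

\begin{definition}\label{def:comp}
Let $\omega$ be a random element independent of the hidden matrices, whose law does not depend on $\mu$. Fix a list $M_1,\dots,M_\tau$, with $\tau=(L-1)T$, in which every hidden matrix occurs $T$ times, transposed or not. A \textbf{computation with $T$ passes} produces
\[
y_t=M_tv_t+\eta_t\xi_t,\qquad t=1,\dots,\tau .
\]
Here $v_t\in\R^n$ and $\eta_t\ge0$ are arbitrary measurable functions of $(\omega,y_1,\dots,y_{t-1})$, and the $\xi_t\sim\Ncal(0,I_n)$ are independent of each other, of $\omega$ and of the matrices. The computation has \textbf{precision} $\varepsilon>0$ if always $\eta_t>0$ and $\eta_t\ge\varepsilon\|v_t\|_\infty$. It is \textbf{exact} if all $\eta_t=0$. Its \textbf{record} is $(\omega,y_1,\dots,y_\tau)$, and the law of the record is denoted by $\sP_\mu$.
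\end{definition}

Training is a computation in this sense, by the bookkeeping used for tensor programs \cite{YH}. Put in $\omega$ the data, the biases, the first and last layers, and any random choices of the algorithm. At each moment a hidden matrix equals $\alpha W^{(\ell)}+\Delta^{(\ell)}$, where $\alpha$ accounts for decoupled weight decay and $\Delta^{(\ell)}$ collects the updates. Gradients are outer products of vectors already computed, so $\Delta^{(\ell)}$ is a function of the past record. This is true for gradient descent, momentum and Adam alike. Thus presenting one example costs two passes, one forward and one backward. The record determines all pre-activations, gradients, updates, losses and predictions. Since the learning rates are unrestricted, feature learning is included. Rules that read individual entries of $W^{(\ell)}$ are not.

Our first result identifies how long this record stays universal.

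\begin{theorem}\label{thm:main}
Let \textbf{Assumption \ref{ass:k}} hold.
\begin{enumerate}
\item[(i)] Every computation with $T$ passes and precision $\varepsilon$ satisfies
\[
2\,\dTV(\sP_\mu,\sP_\gamma)^2\le D(\sP_\mu\|\sP_\gamma)\le 50\,\E[w^{2k}]\Bigl(\frac{C_W}{\varepsilon^2}\Bigr)^{k-1}(L-1)\,\frac{T^{k-1}}{n^{k-3}} .
\]
\item[(ii)] Suppose that the $k$-th moments of $\mu$ and $\gamma$ differ. If $\varepsilon$ is fixed and $T^{k-1}/n^{k-3}\to\infty$ as $n\to\infty$, there are computations with $T$ passes and precision $\varepsilon$ for which $\dTV(\sP_\mu,\sP_\gamma)\to1$.
\end{enumerate}
\end{theorem}

At fixed depth and precision the threshold is therefore $T\asymp n^{(k-3)/(k-1)}$. For uniform, Laplace or sign weights it is $n^{1/3}$, and
\[
\dTV(\sP_\mu,\sP_\gamma)\lesssim\sqrt{\frac{LT^3}{\varepsilon^6n}}.
\]
In particular the depth may grow, and the noise may vanish, polynomially in $n$.

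In the setting of \cite{GKR}, with one input, bounded $\sigma$ and Gaussian biases of variance $c_b>0$, no noise has to be added. The biases themselves serve as $\eta_t\xi_t$, with $T=1$ and $\varepsilon=\sqrt{c_b}/\|\sigma\|_\infty$. For $k=4$ the joint law of all $nL$ hidden neurons is then universal up to $O(\sqrt{L/n})$ in total variation.

The entropy bound remains useful above the threshold, and for skewed weights. When $\mu=\gamma$, the conditional law of $y_t$ given the past is $\Ncal(a_t,\Sigma_t)$, where $a_t$ and $\Sigma_t$ are explicit functions of the past. Hence the \emph{innovations} $g_t=\Sigma_t^{-1/2}(y_t-a_t)$ are independent standard Gaussian vectors. This is Bolthausen's conditioning technique \cite{Bol}. For general $\mu$ we define $g=(g_1,\dots,g_\tau)$ by the same formulas.

\begin{corollary}\label{cor:long}
Let \textbf{Assumption \ref{ass:k}} hold, and consider computations with $T$ passes at fixed depth and precision.
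\begin{enumerate}
\item[(i)] If $T=o(n^{(k-2)/(k-1)})$ and $\sP_\gamma(A_n)\le e^{-cn}$ for some $c>0$, then $\sP_\mu(A_n)\to0$.
\item[(ii)] Under $\sP_\mu$ one has $\frac1{n\tau}\Wcal_2\bigl(g,\Ncal(0,I_{n\tau})\bigr)^2\lesssim (T/n)^{k-2}$, which vanishes for all $T=o(n)$.
\end{enumerate}
\end{corollary}

We turn to exact computations. Discrete weights are now detected at once, so we ask for a density.

\begin{assumption}\label{ass:dens}
The law $\mu$ is symmetric, has variance one and a bounded density $f$, and $\E e^{c|w|}<\infty$ for some $c>0$. We set $\kappa=\E w^4-3$.
\end{assumption}

A condition on the vectors is needed too: the exact products with $(1,1,\dots,1)$ and $(0,1,\dots,1)$ disclose a column of the matrix. Call \emph{leverage} of a subspace the largest diagonal entry of its orthogonal projection. Each hidden matrix determines two subspaces of $\R^n$, spanned by the $v_t$ to which it is applied and by those to which its transpose is applied. Let $\Lambda$ be the largest leverage of these $2(L-1)$ subspaces.

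\begin{theorem}\label{thm:exact}
Let \textbf{Assumption \ref{ass:dens}} hold. For every exact computation and every $\lambda>0$,
\[
\dTV(\sP_\mu,\sP_\gamma)\le C\bigl(\sqrt\theta+\theta\log N\bigr)+\sP_\gamma(\Lambda>\lambda),\qquad \theta=N\lambda^3,
\]
where $C$ depends only on $\mu$.
\end{theorem}

The last term concerns the Gaussian network alone. If a subspace has a basis of at most $T$ vectors in $[-1,1]^n$ whose Gram matrix is at least $\varepsilon^2nI$, then its leverage is at most $T/(\varepsilon^2n)$. With this value of $\lambda$ we find $\theta\le LT^3/(\varepsilon^6n)$, as before. The computation that proves \textbf{Theorem \ref{thm:main}}(ii) also works without noise, and shows that the exponent $3$ in $\theta$ is optimal.

The activations of an untrained network are not the worst possible vectors, and for them the threshold is larger.

\begin{theorem}\label{thm:init}
Let \textbf{Assumption \ref{ass:dens}} hold and fix $L$. Let $\sigma$ be polynomially bounded and not almost everywhere constant. Take $W^{(1)}$ with $\Ncal(0,C_W/n_0)$ entries and biases with $\Ncal(0,c_b)$ entries, $c_b\ge0$, all independent. Let $x_1,\dots,x_P$ be orthogonal, with $|x_p|^2=n_0$, where $P$ and $n_0$ depend on $n$. Let $\mathbf z$ be the array $(z^{(\ell)}(x_p))_{\ell\le L,\,p\le P}$, and let $\tilde{\mathbf z}$ be the same array for $\mu=\gamma$. As $n\to\infty$,
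\[
\dTV(\mathbf z,\tilde{\mathbf z})\longrightarrow
\begin{cases}0,&\text{if }P/\sqrt n\to0,\\ 1,&\text{if }P/\sqrt n\to\infty\text{ and }\kappa\neq0.\end{cases}
\]
\end{theorem}

\textbf{Theorem \ref{thm:main}} comes from the following comparison principle. It does not refer to an architecture, so it also applies to unequal widths and to shared or symmetric matrices. For $Z\sim\gamma$ independent of $w$, put
\[
J_\mu(\lambda)=\E\Bigl[\E\bigl[w-\sqrt\lambda Z\,\big|\,\sqrt\lambda\,w+Z\bigr]^2\Bigr].
\]

\begin{theorem}[Adaptive Lindeberg principle]\label{thm:lind}
Let $\bw\sim\mu^{\otimes N}$, with $\mu$ centered of variance one. Let $y_t=Q_t\bw+\xi_t$ for $t\le\tau$, where the matrix $Q_t$ is a measurable function of $(\omega,y_1,\dots,y_{t-1})$, the $\xi_t$ are standard Gaussian vectors, and $\omega,\bw,\xi_1,\dots,\xi_\tau$ are independent. Suppose that $\sum_t(Q_t^\top Q_t)_{ee}\le\lambda_e$ always, for deterministic $\lambda_1,\dots,\lambda_N$. Then the laws of $(\omega,y_1,\dots,y_\tau)$ satisfy
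\[
D(\sP_\mu\|\sP_\gamma)\le\frac12\sum_{e=1}^NJ_\mu(\lambda_e).
\]
Under \textbf{Assumption \ref{ass:k}}, $J_\mu(\lambda)\le100\,\E[w^{2k}]\,\lambda^{k-1}$ for all $\lambda\ge0$.
\end{theorem}

Finally, for Lipschitz computations the noise can be removed over logarithmic times, even when the weights are discrete.

\begin{corollary}\label{cor:lip}
Let \textbf{Assumption \ref{ass:k}} hold with $k=4$. Consider exact computations in which $\|v_t\|_\infty\le1$ and $v_t$ is $K$-Lipschitz in $(y_s)_{s<t}$, from the norm $\max_s|y_s|$ to the Euclidean norm. There is $c=c(K,L,C_W)>0$ such that, for $T\le c\log n$, the records under $\mu$ and $\gamma$ can be coupled so that $\max_t|y_t-\tilde y_t|/\sqrt n\le n^{-1/10}$ with probability tending to one.
\end{corollary}

\subsection{Notation}
\begin{itemize}
\item $D$, $\dTV$ and $\Wcal_2$ are the relative entropy, the total variation distance and the $2$-Wasserstein distance.
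\item $|\cdot|$ is the Euclidean norm, and $\preceq$ is the order of symmetric matrices. For a matrix, $\|\Pi\|_4^4=\sum_{i,j}\Pi_{ij}^4$.
\item The constants $c,C>0$, and those implied by $\lesssim$, may change from line to line. They never depend on $n,N,T,P$ or on the computation.
\item $H_r(x;\lambda)=\E(x+i\sqrt\lambda Z)^r$, and $H_r=H_r(\cdot\,;1)$ is the $r$-th Hermite polynomial. One has $\partial_xH_r(x;\lambda)=rH_{r-1}(x;\lambda)$ and, for $\lambda\le1$, $\E H_r(x+\sqrt{1-\lambda}\,Z)=H_r(x;\lambda)$.
\end{itemize}

\section{Idea of the proof}\label{sec:idea}

Take $k=4$. After $T$ passes, each weight has been observed with signal-to-noise ratio $\lambda\asymp T/n$. Exchanging one weight for a Gaussian changes the law of the record by about $\lambda^2$. There are about $n^2$ weights, so the classical telescoping sum gives $T^2$, which is not small even for one pass. The individual errors have to be added in squares.

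To do so we apply the chain rule for relative entropy along the computation. At each step, the logarithmic Sobolev inequality bounds the increment by a quadratic form in the difference between the posterior means of the weights under the two priors. This is a discrete counterpart of Verd\'u's formula for mismatched estimation \cite{Verdu}. The key observation is that this difference, multiplied by the Gaussian posterior precision, is a martingale. Moreover, the resulting quadratic forms telescope. The following lemma then removes the adaptivity. Its use of Jensen's inequality is borrowed from the martingale proof of the logarithmic Sobolev inequality \cite{CHL}.

\begin{lemma}\label{lem:bessel}
Let $(R_t)_{t\le\tau}$ be a square-integrable martingale in $\R^N$, and let $G_t\succeq0$ be adapted matrices with $\sum_tG_t\preceq I$. Then $\sum_t\E\langle R_t,G_tR_t\rangle\le\E|R_\tau|^2$.
\end{lemma}

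\begin{proof}
By the conditional Jensen inequality, $\E\langle R_t,G_tR_t\rangle\le\E\langle R_\tau,G_tR_\tau\rangle$. Sum over $t$.
\end{proof}

What remains is a sum over weights. For each weight we reveal all the others, and are left with a scalar Gaussian observation, where matching moments can be used.

Without noise this last step fails, because the record and the other weights determine the remaining one. We use instead that the likelihood ratio of a record is the one that would arise had its vectors been fixed in advance. We evaluate it by a local limit theorem in dimension about $nT$. The theorem must hold at every point of a suitable set, since the point depends on the subspace. The Fourier integral is controlled as in Ball's work on sections of the cube.

We use the following known inequalities. For $q=\Ncal(a,\Sigma)$ with $\Sigma$ invertible and a smooth positive density $p$, Gross's inequality \cite{Gross} reads
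\begin{equation}\label{eq:lsi}
D(p\|q)\le\frac12\int\Bigl\langle\nabla\log\frac pq,\Sigma\,\nabla\log\frac pq\Bigr\rangle\,p .
\end{equation}
Talagrand's inequality \cite{Tal} is $\Wcal_2(p,\Ncal(0,I))^2\le2D(p\|\Ncal(0,I))$. For a Lipschitz $X:\R^N\to\mathbb C$, a convex $\Phi\ge0$ and independent standard Gaussian vectors $g,g'$, the Maurey--Pisier inequality \cite{Pisier} states that
\begin{equation}\label{eq:pisier}
\E\,\Phi\bigl(X(g)-\E X(g)\bigr)\le\E\,\Phi\bigl(\tfrac\pi2\nabla X(g)\cdot g'\bigr).
\end{equation}
For centered i.i.d.\ variables $U_j$ and $q\ge2$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:mz}
\Bigl\|\sum_ja_jU_j\Bigr\|_{L^q}\le C_q|a|\,\|U_1\|_{L^q}.
\end{equation}
The last tool is the geometric Brascamp--Lieb inequality.

\begin{theorem}[Ball \cite{Ball}]\label{thm:BL}
Let $E\subset\R^N$ be a subspace whose orthogonal projection $\Pi$ has diagonal entries $\lambda_e>0$. For measurable $F_e\ge0$,
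\[
\int_E\prod_eF_e(x_e)\,dx\le\prod_e\Bigl(\lambda_e^{-1/2}\int_\R F_e^{1/\lambda_e}\Bigr)^{\lambda_e}.
\]
Equivalently, $\E\prod_eF_e(\zeta_e)\le\prod_e\bigl(\E F_e(\zeta_e)^{1/\lambda_e}\bigr)^{\lambda_e}$ for $\zeta\sim\Ncal(0,\Pi)$.
\end{theorem}

\section{The adaptive Lindeberg principle}\label{sec:lind}

We start with the scalar estimate, which is the last assertion of \textbf{Theorem \ref{thm:lind}}. The Hermite expansion of a Gaussian mixture used below is standard; see for instance \cite{WV}.

\begin{lemma}\label{lem:J}
Under \textbf{Assumption \ref{ass:k}}, $J_\mu(\lambda)\le100\,\E[w^{2k}]\lambda^{k-1}$.
\end{lemma}

\begin{proof}
We have $J_\mu(0)=0$ and $J_\mu(\lambda)\le1+\lambda$, so we may assume $0<\lambda\le1$. Write $w-\sqrt\lambda Z=U_1+U_2$, where $U_1$ is the restriction to $\{|w|\le\lambda^{-1/2}\}$. Then
\[
\E U_2^2=\E\bigl[(w^2+\lambda)\one_{|w|>\lambda^{-1/2}}\bigr]\le2\lambda^{k-1}\E w^{2k}.
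\]
Let $Y=\sqrt\lambda w+Z$ and
\[
\ell_w(y)=e^{\sqrt\lambda wy-\lambda w^2/2}=\sum_{r\ge0}\frac{\lambda^{r/2}w^r}{r!}H_r(y).
\]
The density of $Y$ with respect to $\gamma$ is $p(y)=\E\ell_w(y)$, and $p\ge e^{-1/2}$ by Jensen's inequality. Since $\partial_w\ell_w(y)=\sqrt\lambda(y-\sqrt\lambda w)\ell_w(y)$, Bayes' formula gives
\[
p(y)\,\E[U_1\mid Y=y]=\sum_{r\ge0}\frac{\lambda^{r/2}\alpha_r}{r!}H_r(y),\qquad
\alpha_r=\E\bigl[(w^{r+1}-rw^{r-1})\one_{|w|\le\lambda^{-1/2}}\bigr].
\]
Put $\bar w=\max(1,|w|)$, so that $|w^{r+1}-rw^{r-1}|\le(r+1)\bar w^{r+1}$. For $r\le k-2$ the matching moments give $\E[w^{r+1}-rw^{r-1}]=0$, and up to a sign $\alpha_r$ may be computed on $\{|w|>\lambda^{-1/2}\}$. For $r\ge k-1$ we keep the event $\{|w|\le\lambda^{-1/2}\}$. In both cases $\bar w^{r+1}\le\lambda^{(k-1-r)/2}\bar w^k$ on the event used. As $(\E\bar w^k)^2\le2\E w^{2k}$, orthogonality of the $H_r$ yields
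\[
\E\bigl[\E[U_1\mid Y]^2\bigr]\le e^{1/2}\sum_r\frac{\lambda^r\alpha_r^2}{r!}
\le2e^{1/2}\lambda^{k-1}\E[w^{2k}]\sum_r\frac{(r+1)^2}{r!}=10e^{3/2}\lambda^{k-1}\E w^{2k}.
\]
The claim follows because $2(10e^{3/2}+2)<100$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:lind}}]
Additional observations can only increase the relative entropy. By appending one step with a diagonal matrix, we may therefore assume that $\sum_t(Q_t^\top Q_t)_{ee}=\lambda_e$ for every $e$. Let $\Fcal_t$ be generated by $(\omega,y_1,\dots,y_t)$, and define
\[
A_t=\sum_{s\le t}Q_s^\top Q_s,\qquad S_t=\sum_{s\le t}Q_s^\top\xi_s,\qquad B_t=\sum_{s\le t}Q_s^\top y_s=A_t\bw+S_t,\qquad V_t=(I+A_t)^{-1}.
\]
All expectations below are taken in the model with law $\mu$.

\emph{Step 1: the two posteriors.} Given $\omega$ and $\bw$, the density of $(y_1,\dots,y_t)$ is proportional to $\prod_{s\le t}e^{-|y_s-Q_s\bw|^2/2}$. The conditional law of $\bw$ given $\Fcal_t$ is thus proportional to
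\begin{equation}\label{eq:post}
\exp\bigl(\langle B_t,x\rangle-\tfrac12\langle x,A_tx\rangle\bigr)\,\mu^{\otimes N}(dx).
\end{equation}
Denote its mean by $\hat\bw_t$. With $\gamma$ in place of $\mu$, the same formula gives $\Ncal(V_tB_t,V_t)$. The difference of the two means is
\[
\hat\bw_t-V_tB_t=V_tR_t,\qquad R_t=(I+A_t)\hat\bw_t-B_t=\E[\bw-S_t\mid\Fcal_t].
\]
For $s>t$, the matrix $Q_s$ is bounded and $\Fcal_{s-1}$-measurable, while $\xi_s$ is independent of $\Fcal_{s-1}$. Hence $R_t=\E[\bw-S_\tau\mid\Fcal_t]$, and $(R_t)$ is a square-integrable martingale.

\emph{Step 2: the chain rule.} Let $p_t$ and $q_t$ be the conditional densities of $y_t$ given the past in the models $\mu$ and $\gamma$. Both are convolutions with a standard Gaussian, and $q_t$ is Gaussian with covariance $I+Q_tV_{t-1}Q_t^\top$. Differentiating the convolutions, we get
\[
\nabla\log p_t(y_t)=Q_t\hat\bw_t-y_t,\qquad\nabla\log q_t(y_t)=Q_tV_tB_t-y_t .
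\]
Their difference is $Q_tV_tR_t$. The chain rule and \eqref{eq:lsi} give
\[
D(\sP_\mu\|\sP_\gamma)=\sum_t\E D(p_t\|q_t)\le\frac12\sum_t\E\langle R_t,G_tR_t\rangle,\qquad G_t=V_tQ_t^\top(I+Q_tV_{t-1}Q_t^\top)Q_tV_t .
\]
Write $\Delta=Q_t^\top Q_t=V_t^{-1}-V_{t-1}^{-1}$. Then $\Delta+\Delta V_{t-1}\Delta=\Delta V_{t-1}V_t^{-1}$, so that
\[
G_t=V_t\Delta V_{t-1}=V_{t-1}-V_t .
\]
Thus $\sum_tG_t=I-V_\tau\preceq I$, and \textbf{Lemma \ref{lem:bessel}} yields
\begin{equation}\label{eq:KLR}
D(\sP_\mu\|\sP_\gamma)\le\tfrac12\,\E|R_\tau|^2 .
\end{equation}

\emph{Step 3: one weight at a time.} Fix $e$. For real $a$, the process $\exp(ia(S_t)_e+\frac{a^2}2(A_t)_{ee})$ is a bounded martingale for the filtration generated by $(\omega,\bw,\xi_1,\dots,\xi_t)$. Since $(A_\tau)_{ee}=\lambda_e$, the variable $(S_\tau)_e$ has law $\Ncal(0,\lambda_e)$ and is independent of $\bw$. Set
\[
u_e=(B_\tau)_e-\sum_{e'\ne e}(A_\tau)_{ee'}w_{e'}=\lambda_ew_e+(S_\tau)_e .
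\]
By \eqref{eq:post}, the law of $w_e$ given $\Fcal_\tau$ and $(w_{e'})_{e'\ne e}$ is proportional to $e^{u_ex-\lambda_ex^2/2}\mu(dx)$. It depends on the conditioning only through $u_e$. Also $w_e-(S_\tau)_e=(1+\lambda_e)w_e-u_e$. Jensen's inequality now gives
\[
\E(R_\tau)_e^2\le\E\Bigl[\E\bigl[w_e-(S_\tau)_e\mid\Fcal_\tau,(w_{e'})_{e'\neq e}\bigr]^2\Bigr]
=\E\Bigl[\E\bigl[w_e-(S_\tau)_e\mid u_e\bigr]^2\Bigr]=J_\mu(\lambda_e).
\]
We conclude by \eqref{eq:KLR} and \textbf{Lemma \ref{lem:J}}.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:main}}]
(i) Divide $y_t$ by $\eta_t$ and define $Q_t$ by $Q_t\bw=M_tv_t/\eta_t$. Then $(Q_t^\top Q_t)_{ee}\le C_W/(\varepsilon^2n)$ if $w_e$ belongs to $M_t$, and it vanishes otherwise. Apply \textbf{Theorem \ref{thm:lind}} with $\lambda_e=C_WT/(\varepsilon^2n)$. The first inequality is Pinsker's.

(ii) Discarding passes, we may assume that $T\le n$ is a power of two. Let $\mathsf H$ be a $T\times T$ Hadamard matrix, and let $I_1,\dots,I_T\subset\{1,\dots,n\}$ be disjoint sets of size $d=\lfloor n/T\rfloor$. Apply $W^{(2)}$ to the vectors $v_t=\sum_s\mathsf H_{ts}\one_{I_s}$, with $\eta_t=\varepsilon$. The coordinates of the vectors $T^{-1/2}\sum_t\mathsf H_{ts}y_t$, $s\le T$, are $nT$ independent copies of
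\[
Y=\sqrt{C_WT/n}\,(w_1+\dots+w_d)+\varepsilon Z .
\]
The cumulants of $Y$ of order less than $k$ are the same under $\mu$ and $\gamma$. The $k$-th cumulants, and hence the $k$-th moments, differ by at least $c(T/n)^{k/2-1}$. By \eqref{eq:mz}, $\E Y^{2k}\le C$ under both laws. Chebyshev's inequality for the empirical $k$-th moment gives
\[
\dTV(\sP_\mu,\sP_\gamma)\ge1-\frac{C}{nT(T/n)^{k-2}}=1-C\,\frac{n^{k-3}}{T^{k-1}} .
\]
The argument is also valid for $\varepsilon=0$, and this computation has $\Lambda=1/d$.
\end{proof}

\begin{proof}[Proof of \textbf{Corollary \ref{cor:long}}]
Part (i) follows from \textbf{Theorem \ref{thm:main}} and the entropy inequality $\sP_\mu(A)\log(1/\sP_\gamma(A))\le D(\sP_\mu\|\sP_\gamma)+\log2$. For (ii), $g$ is a function of the record that is standard Gaussian under $\sP_\gamma$. Its relative entropy is therefore at most $D(\sP_\mu\|\sP_\gamma)$, and Talagrand's inequality applies.
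\end{proof}

\begin{proof}[Proof of \textbf{Corollary \ref{cor:lip}}]
Run the same computation with $\eta_t=\varepsilon=n^{-1/8}$. Since $T^3/(\varepsilon^6n)\to0$, the two noisy records can be coupled to coincide with probability tending to one. Under either law, with probability tending to one, all $|\xi_t|\le2\sqrt n$ and all hidden matrices have operator norm at most $3\sqrt{C_W}$ \cite{YBK}. By induction on $t$, the noisy and the exact answers then differ by at most $2\varepsilon\sqrt n\,(2+3K\sqrt{C_W})^{\tau}$. For small $c$ this is $o(n^{2/5})$.
\end{proof}

\section{Proof of \textbf{Theorem \ref{thm:exact}} and \textbf{Theorem \ref{thm:init}}}\label{sec:exact}

In this section \textbf{Assumption \ref{ass:dens}} is in force. Let $E\subset\R^N$, $N\ge3$, be a subspace with orthogonal projection $\Pi$. Let $\lambda_e=\Pi_{ee}$, and let $\phi_E$ be the standard Gaussian density on $E$. For $m\in E$ put
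\[
\Lcal_\Pi(m)=\frac1{\phi_E(m)}\int_{E^\perp}\prod_ef(m_e+x_e)\,dx,\qquad
\Gamma=\sum_eH_4(m_e;\lambda_e),\qquad s_r=\sum_e(m_e^2+\lambda_e)^{r/2}.
\]
Thus $\Lcal_\Pi$ is the likelihood ratio between the laws of $\Pi\bw$ under $\mu$ and under $\gamma$. Both theorems rest on the following local limit theorem.

\begin{proposition}\label{prop:llt}
There are $\delta,c,C>0$, depending only on $\mu$, such that whenever $s_6\le\delta^6$ and $\max_e\lambda_e\le\lambda$,
\[
\bigl|\Lcal_\Pi(m)-e^{\kappa\Gamma/24}\bigr|\le Cs_6\,e^{\kappa\Gamma/24}+C\exp\Bigl(Cs_4-\frac c{\lambda\log N}\Bigr).
\]
\end{proposition}

\begin{proof}
Coordinates with $\lambda_e=0$ integrate to one, and we discard them. Let $\rho(z)=e^{-z^2/2}\E e^{zw}$. On some disc $|z|\le r_0$ the function $\psi=\log\rho$ is analytic, with $\psi(z)=\kappa z^4/24+O(|z|^6)$. Fix $K\ge1$ such that, on this disc,
\[
|\psi(x+iy)|\le K(x^4+y^4),\qquad|\psi'(x+iy)|^2\le K(x^6+y^6).
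\]
Choose $\delta\le r_0/2$ with $24K\delta^2\le1$ and $\E e^{2\delta|w|}<\infty$. The hypothesis on $s_6$ gives $|m_e|\le\delta$ and $\lambda_e\le1/2$.

For $|x|\le\delta$ let $f_x(u)=e^{xu}f(u)/\E e^{xw}$, and let $\varphi_x$ be its characteristic function. These densities are bounded in $L^2$ and form a compact subset of $L^1$. By Plancherel's identity and the Riemann--Lebesgue lemma, there is $\beta>0$ such that
\begin{equation}\label{eq:cf}
\int|\varphi_x|^2\le C,\qquad\sup_{|y|\ge\delta}|\varphi_x(y)|\le e^{-2\beta}.
\end{equation}
We also have
\begin{equation}\label{eq:rho}
|\rho(x+iy)|=\rho(x)|\varphi_x(y)|e^{y^2/2}\le e^{Kx^4}|\varphi_x(y)|e^{y^2/2}.
\end{equation}

\emph{Step 1: an exact formula.} Suppose that the $w_e$ are independent with densities $f_{m_e}$. Then $\Pi\bw$ has density $h(u)=\int_{E^\perp}\prod_ef_{m_e}(u_e+x_e)\,dx$ on $E$. By \textbf{Theorem \ref{thm:BL}} for $E^\perp$, this integral is a bounded multilinear form on the spaces $L^{1/(1-\lambda_e)}$. The exponents lie in $[1,2]$, so translations are continuous there and $h$ is continuous. By the same theorem for $E$ and by \eqref{eq:cf}, the Fourier transform of $h$ is integrable. Fourier inversion therefore holds at every point, and in particular at $m$. As $\langle m,m+x\rangle=|m|^2$ for $x\in E^\perp$,
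\[
\phi_E(m)\Lcal_\Pi(m)=e^{-|m|^2}h(m)\prod_e\E e^{m_ew}
=\frac{e^{-|m|^2}}{(2\pi)^{\dim E}}\int_Ee^{-i\langle y,m\rangle}\prod_e\E e^{(m_e+iy_e)w}\,dy .
\]
This can be written as
\[
\Lcal_\Pi(m)=\E\prod_e\rho(m_e+i\zeta_e),\qquad\zeta\sim\Ncal(0,\Pi).
\]

\emph{Step 2: the main term.} Let $\bar\zeta_e$ be the point of $[-\delta,\delta]$ nearest to $\zeta_e$, and let $X=\sum_e\psi(m_e+i\bar\zeta_e)$. For $r\in\{4,6\}$ we have $6K\bar\zeta_e^{\,r}\le\zeta_e^2/4$. Using $e^u\le1+ue^u$, we get
\begin{equation}\label{eq:onedim}
\E\exp(6K\bar\zeta_e^{\,r}/\lambda_e)\le1+6K\lambda_e^{r/2-1}\E[Z^re^{Z^2/4}]\le1+C\lambda_e^{r/2-1}.
\end{equation}
Hence, by \textbf{Theorem \ref{thm:BL}},
\begin{equation}\label{eq:expmom}
\E e^{6U_r}\le e^{Cs_r},\qquad\text{where }U_r=K\sum_e(m_e^r+\bar\zeta_e^{\,r}).
\end{equation}
For all values of $\zeta_e$,
\[
\bigl|\psi(m_e+i\bar\zeta_e)-\tfrac\kappa{24}(m_e+i\zeta_e)^4\bigr|\le C(m_e^2+\zeta_e^2)^3,
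\]
and so $\E X=\kappa\Gamma/24+O(s_6)$. Write $\zeta=\Pi g$ with $g$ standard Gaussian. Then $|\nabla_gX|^2\le U_6$. A centered Gaussian vector $Y$ in $\mathbb C$ with $\E|Y|^2=v$ satisfies $\E[|Y|^2e^{|Y|}]\le Cve^v$. Applying \eqref{eq:pisier} with $\Phi(u)=|u|^2e^{|u|}\ge|e^u-1-u|$, we obtain
\[
\bigl|\E e^{X-\E X}-1\bigr|\le C\,\E[U_6e^{3U_6}]\le C\|U_6\|_{L^2}(\E e^{6U_6})^{1/2}\le Cs_6 .
\]
The last bound uses Minkowski's inequality and \eqref{eq:expmom}. Thus $\E e^X=e^{\kappa\Gamma/24}(1+O(s_6))$.

\emph{Step 3: large frequencies.} Let $\Bcal=\{e:|\zeta_e|>\delta\}$ and $\Xi=\prod_e|\rho(m_e+i\zeta_e)|$. Since $|e^X|\le e^{U_4}$,
\[
|\Lcal_\Pi(m)-\E e^X|\le\E\bigl[(e^{U_4}+\Xi)\one_{\Bcal\ne\emptyset}\bigr].
\]
Set $d=\delta^2/(12\lambda\log N)$, so that $\Prob(|\zeta_e|>\delta)\le2N^{-6d}$. We must bound the right-hand side by $Ce^{Cs_4-cd}$. For the term $e^{U_4}$ this follows from \eqref{eq:expmom} and the Cauchy--Schwarz inequality, because $\Prob(\Bcal\neq\emptyset)\le\min(1,2N^{1-6d})\le Ce^{-d}$.

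Next let $I$ be a set with $1\le|I|\le d$. On $\{\Bcal=I\}$, \eqref{eq:rho} gives $\Xi\le e^{U_4}e^{|\zeta_I|^2/2}$. The covariance of $\zeta_I$ has trace at most $d\lambda\le1/12$, so $\E e^{3|\zeta_I|^2/2}\le2$. H\"older's inequality with three factors yields $\E[\Xi\one_{\Bcal=I}]\le Ce^{Cs_4}N^{-2d}$. There are at most $N^d$ such sets, and together they contribute at most $Ce^{Cs_4-d}$.

It remains to treat $|\Bcal|>d$. Let $F_e(y)=|\rho(m_e+iy)|\exp(\beta\one_{|y|>\delta})$. In $\E F_e(\zeta_e)^{1/\lambda_e}$, the density of $\zeta_e$ cancels the factor $e^{y^2/(2\lambda_e)}$ coming from \eqref{eq:rho}. By \eqref{eq:onedim} and \eqref{eq:cf},
\begin{align*}
\E F_e(\zeta_e)^{1/\lambda_e}&\le e^{Km_e^4/\lambda_e}\Bigl(1+C\lambda_e+\lambda_e^{-1/2}\int_{|y|>\delta}\bigl(e^\beta|\varphi_{m_e}(y)|\bigr)^{1/\lambda_e}dy\Bigr)\\
&\le e^{Km_e^4/\lambda_e}\bigl(1+C\lambda_e+C\lambda_e^{-1/2}e^{-\beta/\lambda_e}\bigr)\le e^{Km_e^4/\lambda_e}(1+C\lambda_e).
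\end{align*}
\textbf{Theorem \ref{thm:BL}} then gives $\E[\Xi\one_{|\Bcal|>d}]\le e^{-\beta d}\,\E\prod_eF_e(\zeta_e)\le e^{Cs_4-\beta d}$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:exact}}]
Replace $v_t$ by $0$ from the first step at which a leverage would exceed $\lambda$. The original and the modified records agree on $\{\Lambda\le\lambda\}$. For any event $A$,
\[
\sP_\gamma(A)-\sP_\mu(A)\le\sP_\gamma(\Lambda>\lambda)+(\sP_\gamma-\sP_\mu)(A\cap\{\Lambda\le\lambda\}).
\]
We may thus assume that $\Lambda\le\lambda$ always. From now on all expectations refer to Gaussian weights.

Each coordinate of $y_t$ is a linear form in $\bw\in\R^N$. Let $\Pi_t$ project onto the span of the forms used up to time $t$, and let $m_t=\Pi_t\bw$. Let $\Fcal_t$ be generated by the record up to time $t$. Then $\Pi_t$ is $\Fcal_{t-1}$-measurable, and $\Fcal_t$ is generated by $\Fcal_{t-1}$ and $m_t-m_{t-1}$. By induction on $t$,
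\begin{equation}\label{eq:cond}
m_t-m_{t-1}\mid\Fcal_{t-1}\sim\Ncal(0,\Pi_t-\Pi_{t-1}),\qquad\bw\mid\Fcal_t\sim\Ncal(m_t,I-\Pi_t).
\end{equation}
Write $\Pi=\Pi_\tau$ and $m=m_\tau$. Conditioning $d\mu^{\otimes N}/d\gamma^{\otimes N}$ on $\Fcal_\tau$ gives $d\sP_\mu/d\sP_\gamma=\Lcal_\Pi(m)$, so
\[
\dTV(\sP_\mu,\sP_\gamma)=\E(1-\Lcal_\Pi(m))_+ .
\]

On one hidden matrix, $I-\Pi$ acts as $M\mapsto(I-\Pi'')M(I-\Pi')$, where $\Pi'$ and $\Pi''$ project onto the two subspaces in the definition of $\Lambda$. Hence $\lambda_e\le2\lambda$. By \eqref{eq:cond}, $(m_t)_e$ is a martingale with conditionally Gaussian increments of total variance $\lambda_e$, so that $\E e^{am_e}\le e^{a^2\lambda}$ for all real $a$. It follows that
\begin{equation}\label{eq:sr}
\E s_4\le CN\lambda^2,\qquad\E s_6\le C\theta .
\end{equation}

Consider the martingales $\Gamma_t=\E[\sum_eH_4(w_e)\mid\Fcal_t]$ and $R_t=\E[(H_3(w_e))_e\mid\Fcal_t]$. By \eqref{eq:cond},
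\[
\Gamma_t=\sum_eH_4\bigl((m_t)_e;(\Pi_t)_{ee}\bigr),\qquad(R_t)_e=H_3\bigl((m_t)_e;(\Pi_t)_{ee}\bigr).
\]
In particular $\Gamma_0=0$, $\Gamma_\tau=\Gamma$, and the gradient of $\Gamma_t$ in $m_t$ is $4R_t$. The Gaussian Poincar\'e inequality given $\Fcal_{t-1}$, followed by \textbf{Lemma \ref{lem:bessel}}, yields
\[
\E\Gamma^2=\sum_t\E(\Gamma_t-\Gamma_{t-1})^2\le16\sum_t\E\langle R_t,(\Pi_t-\Pi_{t-1})R_t\rangle\le16\,\E|R_\tau|^2\le C\,\E s_6\le C\theta .
\]

Let $c'>0$ be small. By \eqref{eq:sr}, the event $\{s_6\le\delta^6,\ s_4\le c'/(\lambda\log N)\}$ fails with probability at most $C\theta\log N$. On this event, the last term in \textbf{Proposition \ref{prop:llt}} is at most $Ce^{-c/(\lambda\log N)}\le C(\lambda\log N)^3\le C\theta$. Therefore $(1-\Lcal_\Pi(m))_+\le C(|\Gamma|+s_6+\theta)$ there. Taking expectations completes the proof.
\end{proof}

When the subspace is independent of the matrix, the rows can be treated separately. This gives a finer criterion.

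\begin{proposition}\label{prop:layer}
Let $W$ and $\widetilde W$ be $n\times n$ matrices with i.i.d.\ entries of laws $\mu$ and $\gamma$, and let $\Pi=\Pi_n$ be deterministic orthogonal projections on $\R^n$. If $n\|\Pi\|_4^4\to0$, then $\dTV(W\Pi,\widetilde W\Pi)\to0$. If $n\|\Pi\|_4^4\to\infty$ and $\kappa\ne0$, then $\dTV(W\Pi,\widetilde W\Pi)\to1$.
\end{proposition}

\begin{proof}
We use the notation above with $N=n$, $\bw$ one row, and $m=\Pi\bw$. Let $\pi_j$ be the $j$-th row of $\Pi$. Since $|\pi_j|^2=\lambda_j$, the multinomial formula gives
\[
\Gamma=\sum_{|\alpha|=4}\binom4\alpha t_\alpha\prod_iH_{\alpha_i}(w_i),\qquad t_\alpha=\sum_j\pi_j^\alpha,\qquad\sum_{|\alpha|=4}\binom4\alpha t_\alpha^2=\|\Pi\|_4^4 .
\]
Under $\mu$, the variables $H_1(w),H_2(w),H_3(w)$ are centered and $\E H_4(w)=\kappa$. Terms whose multi-indices have different supports are thus uncorrelated, and at most three multi-indices share a support. Consequently
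\begin{equation}\label{eq:Gamma}
\E_\mu\Gamma=\kappa\|\Pi\|_4^4,\qquad\E_\gamma\Gamma=0,\qquad\Var_\mu\Gamma+\Var_\gamma\Gamma\le C\|\Pi\|_4^4 .
\end{equation}
Summing $\Gamma$ over the $n$ rows and applying Chebyshev's inequality proves the second claim.

Suppose now that $n\|\Pi\|_4^4\to0$. Then $\sum_j\lambda_j^4=o(1/n)$. For large $n$, H\"older's inequality gives
\[
\max_j\lambda_j\le n^{-1/4},\qquad\sum_j\lambda_j^2\le1,\qquad\sum_j\lambda_j^3=o(n^{-1/2}).
\]
By \eqref{eq:mz} and Minkowski's inequality, $\|s_r\|_{L^q}\le C_q\sum_j\lambda_j^{r/2}$ under both laws. Hence $\E s_6^2=o(1/n)$ and $\E s_4^{16}\le C$, while $\E\Gamma^2=o(1/n)$ by \eqref{eq:Gamma}. The event
\[
A=\{s_6\le\delta^6,\ s_4\le n^{1/8},\ |\Gamma|\le1\}
\]
therefore fails with probability $o(1/n)$ under both laws. On $A$, \textbf{Proposition \ref{prop:llt}} gives $|\Lcal_\Pi-1|\le C(|\Gamma|+s_6+1/n)$. The squared Hellinger distance for one row is then
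\[
\E_\gamma(\sqrt{\Lcal_\Pi}-1)^2\le\E_\gamma[(\Lcal_\Pi-1)^2\one_A]+\Prob_\gamma(A^c)+\Prob_\mu(A^c)=o(1/n).
\]
This distance is subadditive over the $n$ independent rows and dominates $\dTV^2$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:init}}]
For a layer $\ell$ of the Gaussian network, let $h_j=(\sigma(z_j^{(\ell)}(x_p)))_{p\le P}\in\R^P$ and $\widehat G^{(\ell)}=\frac1n\sum_jh_jh_j^\top$. Let $\Pi^{(\ell)}$ project onto the span of the vectors $\sigma(z^{(\ell)}(x_p))\in\R^n$. Given the earlier layers, the $h_j$ are independent images under $\sigma$ of $\Ncal(0,\widehat K^{(\ell)})$ vectors, where
\[
\widehat K^{(1)}=C_WI+c_b\one\one^\top,\qquad\widehat K^{(\ell+1)}=C_W\widehat G^{(\ell)}+c_b\one\one^\top .
\]

\emph{Step 1: the kernels.} Define $K^{(\ell)}$ and $G^{(\ell)}$ by the same recursion, with expectations in place of empirical averages. Suppose that $K^{(\ell)}=aI+b\one\one^\top$, with $a>0$ and $b\ge0$ independent of $n$ and $P$. A vector of law $\Ncal(0,K^{(\ell)})$ can be written as $(\sqrt bZ_0+\sqrt aZ_p)_p$. Its image under $\sigma$ is
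\begin{equation}\label{eq:dec}
h=\bar h\one+h^\circ,
\end{equation}
where $\bar h$ is a function of $Z_0$ and, given $Z_0$, the coordinates of $h^\circ$ are centered and i.i.d. Thus $G^{(\ell)}=a'I+b'\one\one^\top$, with $b'=\E\bar h^2$ and $a'=\E(h_1^\circ)^2>0$. By induction, all the $K^{(\ell)}$ and $G^{(\ell)}$ have this form.

Put $\|\Delta\|_*^2=\|\Delta\|_{HS}^2+P\sum_p\Delta_{pp}^2$. Assume that $\|\widehat K^{(\ell)}-K^{(\ell)}\|_*$ is below a small constant, and let $\E'$ denote expectation given the earlier layers. Each entry of $\E'\widehat G^{(\ell)}$ is a smooth function of a nondegenerate $1\times1$ or $2\times2$ block of $\widehat K^{(\ell)}$, as one sees by differentiating the Gaussian density. Each entry of $\widehat G^{(\ell)}$ has conditional variance $O(1/n)$. Therefore
\begin{equation}\label{eq:kern}
\E'\|\widehat G^{(\ell)}-G^{(\ell)}\|_*^2\le C\|\widehat K^{(\ell)}-K^{(\ell)}\|_*^2+CP^2/n .
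\end{equation}

\emph{Step 2: the case $P=o(\sqrt n)$.} By \eqref{eq:kern} and induction, $\|\widehat K^{(\ell)}-K^{(\ell)}\|_*$ and $\|\widehat G^{(\ell)}-G^{(\ell)}\|_*$ tend to zero in probability. We drop the index $\ell$. With probability tending to one $\widehat G\succeq G/2$, and then
\[
\|\Pi\|_4^4=\frac1{n^4}\Bigl|\sum_j(\widehat G^{-1/2}h_j)^{\otimes4}\Bigr|^2\le\frac{16}{n^4}\Bigl|\sum_j(G^{-1/2}h_j)^{\otimes4}\Bigr|^2=\frac{16}{n^4}\sum_{i,j}\langle h_i,G^{-1}h_j\rangle^4 .
\]
Since $G\succeq a'I$, each term with $i=j$ has conditional mean at most $CP^4$.

For the other terms, let first $h,h'$ be independent copies of \eqref{eq:dec}. By \eqref{eq:mz}, applied given $Z_0$, every $v\in\R^P$ satisfies
\[
\|\langle v,h\rangle\|_{L^8}\le\|\bar h\|_{L^8}|\langle v,\one\rangle|+C|v|\le C\langle v,Gv\rangle^{1/2}.
\]
Here we used that $\bar h=0$ if $b'=0$. Hence $\E\langle h,G^{-1}h'\rangle^8\le C\,\E\langle h',G^{-1}h'\rangle^4\le CP^4$. The density of $\Ncal(0,\widehat K)$ with respect to $\Ncal(0,K)$ has second moment $\det(I-\Delta^2)^{-1/2}$, where $\Delta=K^{-1/2}(\widehat K-K)K^{-1/2}$. This is at most $2$ when $\|\widehat K-K\|_*$ is small. By Cauchy--Schwarz, $\E'\langle h_i,G^{-1}h_j\rangle^4\le CP^2$ for $i\ne j$. Altogether, in probability,
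\[
n\|\Pi^{(\ell)}\|_4^4=O\Bigl(\frac{P^4}{n^2}+\frac{P^2}n\Bigr)\longrightarrow0 .
\]
Given the first $\ell$ layers, layer $\ell+1$ is a function of $W^{(\ell+1)}\Pi^{(\ell)}$ and of an independent bias. By \textbf{Proposition \ref{prop:layer}}, the total variation distance between its two conditional laws tends to zero in probability. Coupling the networks optimally, one layer after another, gives $\dTV(\mathbf z,\tilde{\mathbf z})\to0$.

\emph{Step 3: the case $P/\sqrt n\to\infty$.} Discarding inputs, assume $P=o(n)$. The first layer has the same law in both networks. As $G^{(1)}\succeq a'I$, the kernel of $\widehat G^{(1)}$ has dimension at most $\|\widehat G^{(1)}-G^{(1)}\|_{HS}^2/a'^2$. By \eqref{eq:kern}, this has mean $O(P^2/n)=o(P)$. With probability tending to one, the differences $\sigma(z^{(1)}(x_p))-\sigma(z^{(1)}(x_1))$ thus span a space of dimension at least $P/2$. Let $\Pi$ project onto it. The bias cancels in $z^{(2)}(x_p)-z^{(2)}(x_1)$, so the first two layers determine $W^{(2)}\Pi$. Moreover,
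\[
n\|\Pi\|_4^4\ge n\sum_j\Pi_{jj}^4\ge\frac{(\operatorname{tr}\Pi)^4}{n^2}\ge\frac{P^4}{16n^2}\longrightarrow\infty .
\]
\textbf{Proposition \ref{prop:layer}}, applied given the first layer, shows that $\dTV(\mathbf z,\tilde{\mathbf z})\to1$.
\end{proof}

\end{document}
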